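# ManifoldNet Convolutions: Short Proofs for Data Within the Uniqueness Radius

Claude

*Autonomous unpublished manuscript*

**Abstract**—ManifoldNet replaces convolution by the weighted Fréchet mean (wFM) and evaluates this mean by a geodesic recursion. The construction rests on two facts: the wFM is a well-defined, isometry-equivariant operation, and the recursion is statistically consistent. We give short proofs of both for data in an open ball, of at most Afsari's radius, in a complete finite-dimensional Riemannian manifold. Consistency is proved for i.i.d. samples with integrable positive weights and a finite weighted second moment. The curvature may change sign, and the support need not be compact. Uniqueness of the mean follows from one tangent-line inequality. Consistency follows from the scalar strong law of large numbers, because in logarithmic time the recursion solves a differential equation exactly. No theorem on Fréchet means, martingales or stochastic approximation is invoked. Both results also hold up to the geometric convexity radius if, as in ManifoldNet, every finite weighted sample is assumed to have a unique mean that lies in the ball.

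**Index Terms**—Weighted Fréchet mean, equivariance, inductive mean, strong law of large numbers, Riemannian manifolds

## 1 Introduction

Diffusion tensors, covariance descriptors and orientation densities take their values in curved spaces, where the weighted sums of a convolutional network are unavailable. In [1], Chakraborty, Bouza, Manton and Vemuri built a network for such data from the weighted Fréchet mean

$$\mathsf{wFM}(\{X_i\},\{w_i\})=\arg\min_{y\in\mathcal M}\sum_{i=1}^N w_i\,d^2(X_i,y),\qquad w_i>0,\quad \sum_i w_i=1. \tag{1}$$

They estimate it by the recursion

$$M_1=X_1,\qquad M_n=\Gamma_{M_{n-1}}^{X_n}\!\left(\frac{w_n}{W_n}\right),\qquad W_n=w_1+\dots+w_n, \tag{2}$$

where $\Gamma_x^z:[0,1]\to\mathcal M$ is the shortest geodesic from $x$ to $z$.

The main result behind this layer has two parts. (i) For data in a suitable ball, (1) defines an isometry-equivariant map into that ball [1, Theorem 1]. (ii) For i.i.d. data in the ball, (2) converges almost surely to the weighted Fréchet expectation [1, Proposition 1]. Once the minimizer is known to exist and be unique, equivariance is a one-line substitution, and we do not claim to shorten that line. The work lies in existence and uniqueness, which [1] quotes from [3], and in part (ii). These are the arguments that we simplify. A separate statement on collapsing layers [1, Theorem 2] needs a qualification, given in Section 3.2.

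Uniqueness has been proved in several ways. In [4], Kendall treated means in regular geodesic balls. In [3], Afsari showed that global minimizers lie in the ball and that the Hessian is positive at each critical point, and he concluded with the Poincaré–Hopf theorem. Buss and Fillmore [5] had used a Hessian argument on the sphere. In [6], Yokota reached CAT(1) spaces through a convex function of two variables due to Kendall. More recently, Schötz [7] and Boukhateb, Brunel and Stromme [8] proved quantitative variance inequalities in those spaces, and [8] contains a new version of Yokota's proof.

For equal weights, convergence of (2) goes back to Sturm [9] in nonpositive curvature. Positive upper curvature bounds were treated by Ohta and Pálfia [10] and by Yokota [11], and rates are given in [8]. The closest and shortest proof that we know on manifolds is due to Arnaudon, Dombry, Phan and Yang [12]; see also Bonnabel [13]. It derives a gradient inequality from Afsari's theorem, bounds a second-order Taylor remainder, and constructs a supermartingale. It assumes compact support and deterministic steps, whereas the steps in (2) are random and depend on the current sample. The proof in the preprint version [2] of [1] passes to equal weights and quotes one theorem for each sign of curvature. As noted there, it does not cover mixed signs.

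This paper makes two contributions. (i) We show directly that any critical point in the ball is the unique minimizer over the whole manifold. This one step replaces the localization, Hessian and index arguments of [3]. (ii) We prove consistency one sample path at a time, with no discretization error to estimate. All signs of curvature, unbounded weights and noncompact support are handled together.

Several ingredients are borrowed. The conclusion of (i) is Afsari's, and the positive quantity $\int\theta\cot\theta\,d\mu$ that appears below also drives [3], [5]. Our inequality (5) is a variance inequality of the kind studied in [6], [7], [8], and the squared arccosine is used in [8]. We claim no priority for that inequality. The argument for (ii) is an instance of the ODE method with a Lyapunov function [14], [15], and continuous-time flows were applied to inductive means in [16]. The saving here comes from an exact interpolation, which removes the need for the general theory.

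## 2 Equivariance and Consistency of the wFM

Let $\mathcal M$ be a complete, connected, finite-dimensional Riemannian manifold. Fix $o\in\mathcal M$ and $0<r\le\infty$, and put $\rho(z)=d(o,z)$ and $U=\{\rho<r\}$. Let $\Delta$ be the supremum of the sectional curvatures. Our main hypothesis is Afsari's bound

$$\textbf{(A)}\qquad r\le \tfrac12\min\{r_{\rm inj}(\mathcal M),\ \pi/\sqrt\Delta\},$$

where $\pi/\sqrt\Delta=\infty$ if $\Delta\le0$.

*Preliminaries.* We use three textbook facts [17]. The first two hold under (A).

- **(G1)** Any $x,z\in U$ are joined by a unique shortest geodesic, and it lies in $U$. Its initial velocity $\mathrm{Log}_xz$ is continuous in $(x,z)$ and equals $-\operatorname{grad}_x\frac12d^2(x,z)$.
- **(G2)** The function $\rho$ is convex along these geodesics.
- **(Rauch)** In geodesic polar coordinates $(\theta,u)$ within the injectivity radius, the metric is at least $d\theta^2+\theta^2du^2$ if $\Delta\le0$. It is at least $d\theta^2+\sin^2\theta\,du^2$ for $\theta<\pi$ if $\Delta\le1$.

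*Which Radius Is Meant?* The text of [1] attributes its radius to [3], which gives (A). Its formal definition is in a supplement that we have not seen. The preprint [2] uses the geometric convexity radius, below which balls are strongly convex and (G1) and (G2) still hold, and it takes uniqueness of the wFM for granted. To cover that reading as well, we allow the alternative hypothesis

**(B)** (G1) and (G2) hold, and every finite weighted sample in $U$ has a unique wFM, which lies in $U$.

The two hypotheses need different arguments only in Lemma 1. Case (B) of that lemma is proved in the Appendix.

For a probability measure $\mu$ on $U$, write $\mu(f)=\int f\,d\mu$. When $\mu(\rho^2)<\infty$, define

$$F(y)=\frac12\int d^2(y,z)\,d\mu(z)\quad(y\in\mathcal M),\qquad V(x)=\int\mathrm{Log}_xz\,d\mu(z)\quad(x\in U).$$

Since $|\mathrm{Log}_xz|\le\rho(x)+\rho(z)$, dominated convergence and (G1) show that $V$ is continuous and that $\operatorname{grad}F=-V$ on $U$.

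### 2.1 wFM as a Well-Defined Equivariant Operation

The function $F$ need not be geodesically convex on $U$. On a sphere, however, squared distance is a convex function of the ambient inner product, and this is enough.

**Lemma 1.** *Assume (A) or (B), and let $\mu(\rho^2)<\infty$. If $m\in U$ and $V(m)=0$, then $F(y)>F(m)$ for every $y\in\mathcal M\setminus\{m\}$.*

**Proof under (A).** If $r=\infty$, then $\mathrm{Log}_m$ is defined on all of $\mathcal M$ and is 1-Lipschitz by Rauch. Hence

$$F(y)\ge\frac12\int|\mathrm{Log}_my-\mathrm{Log}_mz|^2\,d\mu(z)=F(m)+\frac12d^2(m,y).$$

If $r<\infty$, rescale the metric so that $r=\pi/2$. Then $\Delta\le1$ and $r_{\rm inj}\ge\pi$. Let $p=(1,0)\in\mathbf R\oplus T_m\mathcal M$. Map $\mathcal M$ to the unit sphere of this space by

$$\sigma(\mathrm{Exp}_m\theta u)=(\cos\theta,\ u\sin\theta)\qquad(|u|=1,\ 0\le\theta<\pi),$$

and send all remaining points to $-p$. Writing $\angle$ for spherical distance, we have

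$$\angle(\sigma y,\sigma z)\le d(y,z)\qquad(y,z\in\mathcal M). \tag{3}$$

Indeed, this follows from Rauch if a shortest geodesic from $y$ to $z$ stays at distance less than $\pi$ from $m$. Otherwise that geodesic contains a point $q$ with $d(m,q)\ge\pi$. Then $\angle(\sigma y,-p)=\max\{\pi-d(m,y),0\}\le d(y,q)$, and likewise for $z$. Adding these two bounds gives (3).

The function $\varphi(c)=\frac12\arccos^2c$ satisfies $\varphi'(\cos\theta)=-\theta/\sin\theta$. Since $\theta/\sin\theta$ increases on $[0,\pi)$, the function $\varphi$ is convex on $[-1,1]$. For $z\in U$, put $\theta=d(m,z)$ and $b(z)=\theta/\sin\theta$, with $b(m)=1$. The function $b$ is positive, and it is bounded because $\theta\le\rho(m)+\pi/2<\pi$. By (3) and the tangent line of $\varphi$ at $\cos\theta=\langle p,\sigma z\rangle$,

$$\tfrac12d^2(y,z)\ \ge\ \varphi(\langle\sigma y,\sigma z\rangle)\ \ge\ \tfrac12d^2(m,z)+\langle p-\sigma y,\ b(z)\,\sigma z\rangle. \tag{4}$$

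Now $b(z)\,\sigma z=(b(z)\cos\theta,\ \mathrm{Log}_mz)$. Thus $V(m)=0$ says that $\int b(z)\,\sigma z\,d\mu(z)=\lambda p$ for some real $\lambda$. By (3), $\langle\sigma z,\sigma o\rangle>0$ for every $z\in U$, including $z=m$, where $\sigma m=p$. Taking the inner product with $\sigma o$ therefore gives $\lambda>0$. Integrating (4), we obtain

$$F(y)\ge F(m)+\lambda\,(1-\langle\sigma y,p\rangle), \tag{5}$$

and the last term is positive unless $y=m$. □

**Theorem 1.** *Assume (A) or (B). Let $X_1,\dots,X_N\in U$ have positive weights $w_i$ that sum to one. Then the minimizer in (1) exists, is unique and lies in $U$. For every isometry $g$ of $\mathcal M$,*

$$\mathsf{wFM}(\{g\cdot X_i\},\{w_i\})=g\cdot\mathsf{wFM}(\{X_i\},\{w_i\}).$$

**Proof.** Take $\mu=\sum_iw_i\delta_{X_i}$, and let $m$ minimize $F$ on the compact ball $\{\rho\le\max_i\rho(X_i)\}$. By (G2), this ball contains each geodesic $\Gamma_m^{X_i}$, so $\langle V(m),\mathrm{Log}_mX_i\rangle\le0$. The weighted sum of these inequalities reads $|V(m)|^2\le0$. By Lemma 1, $m$ is the unique minimizer over $\mathcal M$.

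Finally, as in [1], the identity $d(g\cdot X_i,g\cdot y)=d(X_i,y)$ shows that $g$ maps the minimizers for $\{X_i\}$ onto those for $\{g\cdot X_i\}$. □

*Take-Home Message.* A single critical point in $U$ settles existence, uniqueness and location of the mean.

### 2.2 Consistency of the Recursive Estimator

Let $X$ be a $U$-valued random variable, and let $w:U\to(0,\infty)$ be measurable. Following [2], the weighted Fréchet expectation (wFE) is the minimizer of $F$ for the measure

$$\mu(f)=\mathbf E[w(X)f(X)]\,/\,\mathbf E[w(X)].$$

The moment conditions below say only that the integrals in this definition are finite.

**Theorem 2.** *Assume (A) or (B). Let $X_1,X_2,\dots$ be independent copies of $X$, and put $w_i=w(X_i)$. Suppose that $\mathbf E[w(X)]<\infty$ and $\mathbf E[w(X)\rho^2(X)]<\infty$. Then the wFE exists, is unique and lies in $U$, and the sequence (2) converges to it almost surely.*

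The idea is to examine the limit point at which $F$ is largest. If this point were not critical, then $F$ would have been larger still a little earlier.

**Proof.** *Step 1: Fix a sample path.* Consider the countably many closed balls $B\subset U$ that have a positive rational radius and a center in a fixed countable dense set. For each of them, let

$$h_B(z)=\min_{y\in B}\ \langle V(y),\mathrm{Log}_yz\rangle.$$

This function is continuous, and $|h_B|\le C(1+\rho)$, with one constant $C$ for all balls inside a given compact subset of $U$. By the scalar strong law of large numbers, almost surely

$$W_n\to\infty\quad\text{and}\quad a_n:=\frac1{W_n}\sum_{i=1}^nw_if(X_i)\to\mu(f)\quad\text{for }f=\rho\text{ and every }f=h_B. \tag{6}$$

Fix such a path. The rest of the proof is deterministic.

*Step 2: Interpolate.* For $n\ge2$ and $\log W_{n-1}<t\le\log W_n$, put $s=1-W_{n-1}e^{-t}$ and

$$Z(t)=X_n,\qquad\gamma(t)=\Gamma_{M_{n-1}}^{X_n}(s),\qquad A(t)=(1-s)\,a_{n-1}+s\,f(X_n).$$

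On this interval $s$ runs from $0$ to $w_n/W_n$. Thus $\gamma$ runs from $M_{n-1}$ to $M_n$, and $A$ runs monotonically from $a_{n-1}$ to $a_n$. Both are continuous and piecewise smooth, and $A(t)\to\mu(f)$. Since $s'=1-s$, between the break points we have exactly

$$\gamma'=\mathrm{Log}_\gamma Z,\qquad A'=f(Z)-A. \tag{7}$$

Integrating the second equation gives, for each $\delta>0$ and each $f$ in (6),

$$\int_{T-\delta}^Tf(Z)\,dt=A(T)-A(T-\delta)+\int_{T-\delta}^TA\,dt\ \longrightarrow\ \delta\,\mu(f)\qquad(T\to\infty). \tag{8}$$

Now take $f=\rho$. By (G2) and induction on $n$, we have $\rho(\gamma(t))\le A(t)$. The numbers $a_n$ and their limit $\mu(\rho)$ are all less than $r$, so $R=\sup_na_n<r$. Hence $\gamma$ stays in the compact set $\{\rho\le R\}\subset U$, and $|\gamma'|\le R+\rho(Z)$.

*Step 3: Look back from the worst limit point.* Choose $T_k\to\infty$ such that $\gamma(T_k)\to m\in U$ and

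$$F(m)=L:=\limsup_{t\to\infty}F(\gamma(t)).$$

Suppose that $V(m)\ne0$. As $B$ shrinks to $m$, dominated convergence gives $\mu(h_B)\to|V(m)|^2>0$. So one of our balls $B$ has $m$ in its interior and satisfies $\mu(h_B)>0$.

By (8), the length of $\gamma$ on $[T_k-\delta,T_k]$ is at most $\delta(R+\mu(\rho))+o(1)$. If we fix $\delta>0$ small enough, this arc therefore lies in $B$ for all large $k$. Along the arc, (7) gives

$$-(F\circ\gamma)'=\langle V(\gamma),\mathrm{Log}_\gamma Z\rangle\ge h_B(Z).$$

Using (8) again,

$$F(\gamma(T_k-\delta))\ \ge\ F(\gamma(T_k))+\int_{T_k-\delta}^{T_k}h_B(Z)\,dt\ \longrightarrow\ L+\delta\,\mu(h_B)>L.$$

This contradicts the definition of $L$.

Hence $V(m)=0$, and by Lemma 1 the point $m$ is the unique minimizer of $F$, that is, the wFE. Every limit point $y$ of $\gamma$ satisfies $F(y)\le L=F(m)$ and so equals $m$. By compactness, $\gamma(t)\to m$. In particular, $M_n=\gamma(\log W_n)\to m$. □

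*Is Independence Needed?* It was used only to obtain (6). By Birkhoff's theorem, the same proof covers stationary ergodic samples with the same moment conditions. Condition (6) also holds when a finite weighted sample in $U$ is repeated cyclically, so repeated sweeps over one convolution window converge to its exact wFM. For results of these two kinds in Hadamard spaces, see [18] and [19], respectively.

*Take-Home Message.* Convergence of countably many ordinary weighted averages forces convergence of the geodesic recursion.

## 3 Examples

### 3.1 Non-Positive Curvature: $\mathrm{SPD}(n)$

With the affine-invariant metric, $\mathrm{SPD}(n)$ has $\Delta\le0$ and infinite injectivity radius. Hence (A) holds with $U=\mathcal M$. Theorem 1 applies to every finite sample, and Theorem 2 needs only its two moment conditions.

### 3.2 Constant Curvature: The Sphere

On the unit sphere, (A) holds for every open hemisphere $U$. This includes the square-root densities used in [1]. Lemma 1 also clarifies the statement in [1, Theorem 2] that stacked layers collapse in constant curvature.

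**Proposition 1.** *(i) For inputs in an open hemisphere, each output of a stack of wFM layers is a wFM of the inputs that feed it, with weights that may depend on those inputs. (ii) On $\mathbf S^2$, these weights cannot in general be chosen independently of the inputs.*

**Proof.** (i) Let $m\in U$, $\theta_i=d(m,X_i)$ and $b_i=\theta_i/\sin\theta_i$. Then $V(m)$ is the component of $\sum_iw_ib_iX_i$ orthogonal to $m$. By Lemma 1, $m$ is the wFM exactly when this sum is a multiple of $m$. The multiple is positive, as pairing with $o$ shows. So a point of $U$ is a wFM of the $X_i$ for some positive weights exactly when it is a positive linear combination of them. This property is preserved under composition.

(ii) Two layers with kernel $(\frac12,\frac12)$ compute $\mathrm{mid}(\mathrm{mid}(x,y),\mathrm{mid}(y,z))$, where $\mathrm{mid}$ is the geodesic midpoint. Inputs with $x=y$ or $y=z$ force any equivalent single layer to have weights $(\frac14,\frac12,\frac14)$. The three standard basis vectors lie in an open hemisphere and give the output $(1,2,1)/\sqrt6$. By the criterion in (i), the single layer gives this output only if $b_1=b_2$, that is, only if $\theta_1=\theta_2$. But $\cos\theta_1=1/\sqrt6$ and $\cos\theta_2=2/\sqrt6$. □

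Thus [1, Theorem 2] is false if equivalence means equality of networks with fixed weights.

## 4 Discussion and Conclusion

Under (A) or (B), we have proved Theorem 1 and Proposition 1 of [1]. Table 1 compares our argument under (A) with the shortest earlier route that we know.

**TABLE 1. Ingredients of the Two Proofs**

| Task | Afsari [3] with Arnaudon et al. [12] | This paper |
|---|---|---|
| Unique global mean | Localization, positive Hessian, Poincaré–Hopf | Tangent-line inequality (4) |
| One step of the recursion | Taylor bound using a lower curvature bound | Identity (7) |
| Randomness | Supermartingale with square-summable steps | Scalar strong law |
| Identifying the limit | Gradient inequality and a recursion for expectations | Worst limit point |

The shorter argument also allows random, merely integrable weights and support that is not compact in $U$. It has two limitations. It gives no rate of convergence, for which we refer to [8], [12]. It also uses smoothness and local compactness, so it does not replace the metric-space theorems of [9], [10], [11].

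## Appendix: Lemma 1 Under Hypothesis (B)

Only this case uses the following two classical results.

- *Invariance of domain:* a continuous injection between manifolds without boundary of the same dimension has open image.
- *Richter's theorem* [20]: given finitely many integrable functions on a probability space, some finitely supported probability measure gives them the same integrals.

**Proof.** First let $\mu$ have finite support. For $\tau\in\mathbf R$ and $z\in U$, hypothesis (B) says that $\frac12d^2(\cdot,z)+\tau^2F$ has a unique minimizer $P(\tau,z)$, which lies in $U$. The map $P$ is locally bounded, since $\frac12d^2(P(\tau,z),z)\le\tau^2F(z)$. A limit of minimizers is a minimizer for the limiting parameters, so uniqueness makes $P$ continuous.

At $y=P(\tau,z)$ the gradient vanishes, which gives

$$z=\mathrm{Exp}_y(-\tau^2V(y)). \tag{9}$$

Thus $(\tau,z)\mapsto(\tau,P(\tau,z))$ is a continuous injection of $\mathbf R\times U$ into itself, and its image is open. Since $V(m)=0$, equation (9) shows that $(\tau,m)$ belongs to the image exactly when $P(\tau,m)=m$. The set of such $\tau$ is therefore both open and closed. It contains $0$, so it is all of $\mathbf R$. Consequently,

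$$\tau^2F(m)\le\tfrac12d^2(y,m)+\tau^2F(y)\qquad(\tau\in\mathbf R,\ y\in\mathcal M).$$

Letting $\tau\to\infty$ shows that $m$ minimizes $F$. By (B), it is the only minimizer.

For general $\mu$, fix $y\ne m$. Richter's theorem gives a finitely supported probability measure on $U$ with the same values of $V(m)$, $F(m)$ and $F(y)$. The finite case then yields $F(y)>F(m)$. □
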